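# Transfer Learning in Bayesian Optimisation without Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies transfer learning in Bayesian optimisation when the relation between source and target is unknown. The learner has $M$ Gaussian hypotheses about this relation. They may use arbitrary kernels, and each may contain an unknown similarity parameter. We show that a single algorithm has regret $\tilde O(R_T^*+\sqrt{MT})$ under every hypothesis, where $R_T^*$ is the regret of the Bayes-optimal policy that is told the true relation. Neither term can be removed. The same algorithm stays within a factor $1+o(1)$ of any chosen no-transfer method, up to the same additive term. No such guarantee is possible for worst-case targets or for general non-Gaussian priors.

## 1 Introduction

An experimenter rarely starts from nothing. A similar alloy has been cast, or the same learning algorithm has been tuned on other data. Bayesian optimisation can absorb such source data by conditioning its Gaussian process on them, but only after someone has specified how the source function relates to the target. If that specification is wrong, the source data can slow the search. This is *negative transfer*.

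Shilton et al. (2017) gave regret bounds for two specifications. Env-GP treats the discrepancy as extra noise on the source data, and Diff-GP treats it as a Gaussian process. Lin et al. (2026) obtained faster rates when the difference is simpler than the target. These bounds assume that the specification is correct. This leaves open whether one algorithm can obtain the full benefit of a related source and lose almost nothing to an unrelated one.

For worst-case targets the answer is no (Lattimore, 2015; Cheung and Lyu, 2024). The target may agree with the source except at one hidden peak, and excluding that peak costs as much as starting afresh.

We show that for Gaussian process targets the answer is yes. Given $M$ hypotheses and any baseline policy $\pi$, we construct one algorithm whose expected regret under every prior $P$ allowed by the hypotheses is at most

$$\min\left\{(1+3/L)\,R_T(\pi;P),\;L^C R_T^*(P)\right\}+L^C\sqrt{MT}.\tag{1}$$

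Here $L$ is logarithmic at a fixed noise level and $C$ is an absolute constant. The benchmark $R_T^*(P)$ is the least regret of any policy that knows $P$ and sees the source data. No information gain enters the overhead. The contributions are:

- a test, costing $\tilde O(\sqrt{MT})$ regret in total, that lets the learner know its expected regret without knowing the true hypothesis,
- a way of pooling the experiments of all hypotheses, so that their number does not multiply $R_T^*$, and
- the bound (1), with lower bounds showing that the additive term and the Gaussian assumption are both needed.

## 2 Background

### 2.1 Gaussian Processes

Let $\mathcal X$ be a set of $n\ge2$ points. Our bounds depend on $n$ only through $\log n$, so $\mathcal X$ may be a fine grid. A Gaussian process $f$ on $\mathcal X$ may have any mean and any covariance, possibly singular.

We choose units in which the target noise has variance one. An *observation* is $y=v+\mathcal N(0,1)$, where $v$ is a linear functional of $f$. The posterior is Gaussian even if the functionals are chosen adaptively. For any functional $v'$,

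$$\mathbb E(v'|y)=\mathbb Ev'+\frac{\operatorname{Cov}(v,v')}{1+\operatorname{Var}v}(y-\mathbb Ev),\qquad \operatorname{Var}(v'|y)=\operatorname{Var}v'-\frac{\operatorname{Cov}(v,v')^2}{1+\operatorname{Var}v}.\tag{2}$$

### 2.2 Bayesian Optimisation

A policy $\pi$ receives source data $\mathbf y_S\in\mathbb R^{N_s}$. It then selects points $x_1,\dots,x_T$ in turn and sees $f(x_t)$ with independent unit Gaussian noise. For a joint prior $P$ on $(\mathbf y_S,f)$, its regret and the Bayes-optimal regret are

$$R_T(\pi;P)=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad R_T^*(P)=\min_\pi R_T(\pi;P).$$

The minimum includes every acquisition function, with or without transfer, and every look-ahead policy.

### 2.3 Experimental Design, Information Gain, and Regret Bounds

A *design* $\omega:\mathcal X\to[0,\infty)$ represents observing each $f(x)$ with noise variance $1/\omega(x)$. In a feature representation,

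$$\operatorname{Var}(v|\omega)=\phi_v^{\rm T}\Big(I+\sum_x\omega(x)\phi_x\phi_x^{\rm T}\Big)^{-1}\phi_v.$$

This is convex in $\omega$, so it lies above its tangent at zero:

$$\operatorname{Var}(v|\omega)\ge\operatorname{Var}v-\sum_x\omega(x)\operatorname{Cov}(v,f(x))^2.\tag{3}$$

Let $\gamma_T$ be the maximum information gain of the target prior (Srinivas et al., 2012). Let $\tilde\gamma_T(P)\le\gamma_T$ be its value after conditioning on the source data (Shilton et al., 2017). The analysis of Russo and Van Roy (2014), applied to the conditioned prior, gives $R_T^*(P)=\tilde O(1+\sqrt{T\tilde\gamma_T(P)})$. We use this only to interpret our results.

## 3 Transfer Learning with Unknown Similarity

A *hypothesis* is a family of priors on $(\mathbf y_S,f)$,

$$\mathcal N(\boldsymbol\mu,\ \Sigma_0+\theta\Sigma_1),\qquad\theta\in[1,2],\quad\Sigma_0,\Sigma_1\succeq0.$$

Taking $\Sigma_1=0$ gives a single arbitrary Gaussian prior. A *library* consists of $M\le T$ hypotheses, which need not be nested. Examples are:

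- No transfer: $\mathbf y_S$ is independent of $f$.
- Envelope stretching: the source data are evaluations of $f$ with extra noise of unknown variance.
- Difference modelling: $f=f'+\sqrt b\,g$, where $f'$ is the source function, $g$ is an independent Gaussian process and $b$ is unknown. The source may be lagged, or may be one of several.

An unknown variance in $[T^{-2},T^2]$ is covered by $O(\log T)$ hypotheses.

Fix $L\ge\max\{L_0,\,30\log(MT(n+N_s))\}$, where $L_0$ is a large absolute constant. We take $L$ large enough that, throughout the library:

- $|\mathbb Ef(x)|\le L$ and $\operatorname{Var}f(x)\le L$;
- the entries of $\boldsymbol\mu,\Sigma_0,\Sigma_1$ are at most $e^L$ in absolute value;
- $\Sigma_0$ includes independent noise of variance at least $e^{-L}$ on each source observation.

Earlier approaches to unknown similarity give weaker guarantees. Joy et al. (2016) estimate the envelope from data. Dai et al. (2022) gradually reduce the weight of the source so as to recover the no-transfer rate. Methods for choosing among Gaussian priors (Hong et al., 2022; Ziomek et al., 2025; Sandberg and Haghir Chehreghani, 2025) have bounds governed by the largest or the average complexity of the candidates. The gain in those bounds is lost once "no transfer" is a candidate of constant weight.

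Generic model selection (Agarwal et al., 2017; Pacchiano et al., 2020) turns a regret of $d\sqrt T$ into roughly $d^2\sqrt T$, and a polynomial loss is unavoidable over kernel norm balls (Liu and Singh, 2023). The closest positive result we know is that of Cutkosky et al. (2022), who use a hint at almost no cost in linear bandits on the unit ball.

We give two algorithms:

- Bal-GP combines given policies by balancing their regrets.
- Pool-GP competes with the Bayes-optimal policy by pooling designs.

Both use the same test, which we call an *audit*. Restrict $\theta$ to a grid of spacing $1/(T^2(n+N_s))$ and call each resulting prior a *model*. A subscript $i$ denotes the current posterior of model $i$, given the source data and all recorded observations. Write $m_i$ for its mean and $\mathcal L_i$ for the product of its predictive densities of the recorded observations. All models start *active*. Define

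$$\epsilon=\sqrt{M/T},\qquad\eta=L^{-42},\qquad\Delta_i(x)=\mathbb E_i[\max f-f(x)],$$

$$c(x)=\epsilon+\max_{i\text{ active}}\Delta_i(x),\qquad v_{xx'}=\frac{f(x)-f(x')}{c(x)+c(x')}.$$

To *probe* $(x,x')$, evaluate each point $\lceil2/(c(x)+c(x'))^2\rceil$ times and form the empirical estimate of $v_{xx'}$. Add independent Gaussian noise to bring its noise variance to one, and record only the resulting observation. The audit is:

1. Permanently deactivate each $i$ with $\mathcal L_i<e^{-L}\max_l\mathcal L_l$ or $\|m_i\|_\infty>3L$. If no model remains, evaluate arbitrary points from now on.
2. Look for two active models and a pair $(x,x')$ such that their means of $v_{xx'}$ differ by more than $\eta$, or their variances by more than $\eta^2$. If there is one, probe it and return to step 1. Otherwise the audit ends.

Pairs suffice because the expected maximum of a Gaussian process is controlled by its two-point marginals. A Gaussian model that predicts a hidden peak must also predict something visible at a known pair of points.

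Both algorithms stop after $T$ evaluations.

### 3.1 Transfer Learning with Unknown Similarity 1: Bal-GP

Take policies $\pi_1,\dots,\pi_Q$ and positive weights $q_b$ summing to one. Each policy sees the source data and its own evaluations only. Start with $S_b=0$ and repeat:

1. Run the audit.
2. Select $b$ minimising $S_b/q_b$, and let $x$ be the next point chosen by $\pi_b$.
3. Add $c(x)$ to $S_b$. Evaluate $x$ and record the result.

This is regret balancing in the sense of Pacchiano et al. (2020). The difference is that the audit supplies the regrets themselves in place of presumed bounds.

### 3.2 Transfer Learning with Unknown Similarity 2: Pool-GP

Running one policy per hypothesis would multiply the regret by $M$. Pool-GP instead asks each hypothesis for a useful design and runs only their average.

Let $p$ be the posterior law of the maximiser under the first active model. Define

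$$\nu(x,x')\propto p(x)p(x')\big(c(x)+c(x')\big),\qquad G_i(\omega)=\mathbb E_\nu\big[\operatorname{Var}_iv-\operatorname{Var}_i(v|\omega)\big],$$

where $\mathbb E_\nu$ averages over $v=v_{xx'}$ with $(x,x')\sim\nu$. A hypothesis is active if one of its models is. Each hypothesis $a$ starts with a budget $B_a=4\sqrt{MT}$. The procedure is:

1. Run the audit. Let $x_0$ minimise $c$, and put $u=c(x_0)$.
2. Let $B$ be the least budget of an active hypothesis. If $u\le B/T$, evaluate $x_0$ for all remaining steps.
3. For each of the $k$ active hypotheses with budget $B$, find an active model $i$ in it and a design $\omega_i$ with
$$\langle\omega_i,c\rangle\le B,\qquad G_i(\omega_i)\ge L^{-14}.$$
If some hypothesis has none, double its budget and return to step 2.
4. Put $\bar\omega=k^{-1}\sum_i\omega_i$ and $N=k+\lceil\sum_x\bar\omega(x)\rceil$. Run a *round* of $2N+1$ independent steps, keeping $c$ and $\nu$ fixed. Each step evaluates $x$ with probability $\bar\omega(x)/N$, and otherwise probes a pair drawn from $\nu$. Record the observations and return to step 1.

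For each model, step 3 is a concave maximisation. No Bayes-optimal policy is computed.

### 3.3 Regret Bounds

In the following, $C$ is an absolute constant and $P$ is any prior in the library, with any $\theta\in[1,2]$.

**Theorem 1.** *For every $P$ and every $b$,*

$$R_T(\text{Bal-GP};P)\le\frac{1+1/L}{q_b}\Big(R_T(\pi_b;P)+L^C\sqrt{MT}\Big)+8LQ.$$

*Proof.* Given in Appendix A.4. □

**Theorem 2.** *For every $P$,*

$$R_T(\text{Pool-GP};P)\le L^C\Big(R_T^*(P)+\sqrt{MT}\Big).$$

*Proof.* Given in Appendix A.5. □

To obtain (1), run Bal-GP with weight $1-1/L$ on the baseline and weight $1/L$ on Pool-GP. By Section 2.3, the regret is in particular

$$\tilde O\Big(\sqrt{T\,(\tilde\gamma_T(P)+M)}\Big).$$

Only the information gain of the true prior appears, and $M$ is added to it rather than multiplying it.

The next theorem marks the limits of these results. It follows from the standard arguments of Auer et al. (2002) and Lattimore (2015).

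**Theorem 3.** *(a) For $2\le M\le T$ there is a library with $R_T^*(P)=0$ throughout, on which every policy has $\max_PR_T(\pi;P)\ge\sqrt{MT}/8$.*

*(b) For $T\ge2$ there are priors $P_1,P_2$, the second non-Gaussian, with $R_T^*(P_1)=0$ and $R_T^*(P_2)=O(T^{3/4}\log T)$, such that every policy has $R_T(\pi;P_1)\ge T^{3/4}/32$ or $R_T(\pi;P_2)\ge T/4$.*

*Proof.* Given in Appendix A.6. □

## 4 An Example

Shilton et al. (2017) suggest that transfer should succeed when the difference is simple, even if it is not small, and they experiment with lagged sources. Suppose the source $f'$ has been observed everywhere with noise variance $T^{-2}$. Let the library contain "no transfer" together with

$$f(x)=f'(x-s)+\sqrt b\,g(x),$$

where $s$ is one of $J$ lags, $b\in[T^{-2},1]$ is unknown and $g$ has a kernel of rank $D$. Then $M=O(J\log T)$.

If the source is related, then $\tilde\gamma_T=\tilde O(D)$ and the regret is $\tilde O(\sqrt{(D+J)T})$, however rough $f'$ may be. If it is unrelated, the regret is $1+o(1)$ times that of the baseline, plus $\tilde O(\sqrt{JT})$. A bound based on the largest information gain would be of order at least $\sqrt{T\gamma_T}$ in both cases, and this can be linear in $T$.

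## 5 Conclusion

For Gaussian process targets, not knowing how the source relates to the target costs logarithmic factors and an additive $\tilde O(\sqrt{MT})$. This holds for every kernel and every fixed set of source locations.

The results describe what is statistically possible. The exponent $C$ produced by the proofs is large, and we report no experiments. The true prior must belong to the library, and the bounds grow polynomially with the signal-to-noise ratio. Relaxing these conditions is left for future work.

## A Proof of Theorems 1–3

### A.1 Preliminaries

The symbols $C$ and $\gtrsim$ hide absolute constants. Since $L\ge L_0$, a constant can be absorbed into a factor of $L$, and $e^{-L}\le L^{-100}\epsilon$. There are at most $e^{L/10}$ models. Every prior in the library has $\mathbb E\|f\|_\infty^2\le CL^2$.

**Reduction to the grid.** Rounding $\theta$ up to the grid replaces a covariance $\Sigma$ by $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq(1+\zeta)\Sigma$, where $\zeta$ is the spacing. The Kullback–Leibler divergence is at most $(n+N_s)\zeta^2/4$, so the total variation distance is at most $T^{-2}$. Realised regret is at most $2T\|f\|_\infty$. By Cauchy–Schwarz, the expected regret of every policy changes by at most $CL$. We may therefore assume that the true prior is a model $j$.

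**Hellinger distance.** Consider two univariate Gaussian densities $g_1,g_2$ with variances $s_1^2,s_2^2\in[1,L+1]$. Let their means differ by $\delta$ and their variances by $\delta'$. Then

$$\ell:=1-\int\sqrt{g_1g_2}=1-\sqrt{\frac{2s_1s_2}{s_1^2+s_2^2}}\exp\Big(-\frac{\delta^2}{4(s_1^2+s_2^2)}\Big),$$

which gives

$$L^{-3}\min\{1,\delta^2+\delta'^2\}\le\ell\le\min\{1,\delta^2+\delta'^2\}.\tag{4}$$

**A maximal inequality.** Let $g$ be a centred Gaussian process with variances at most $L$. Its *metric* $d(x,x')$ is the standard deviation of $g(x)-g(x')$. Summing $\mathbb E(g(x)-g(x')-Ld(x,x'))_+$ over all pairs shows that any random points $X,X'$ satisfy

$$\mathbb E[g(X)-g(X')]\le L\,\mathbb Ed(X,X')+e^{-L}.\tag{5}$$

### A.2 A Single Gaussian Model

Let $f=m+g$, with $g$ as above. Let $Z$ be its maximiser, with ties broken in a fixed order, and let $p$ be the law of $Z$. Put

$$\Delta(x)=\mathbb E[f(Z)-f(x)],\qquad r=\min\Delta,\qquad w=\mathbb Eg(Z)=\langle p,\Delta\rangle.$$

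Thus $r\le w\le\mathbb E\max g\le L$. For a random point $X$, which may depend on $f$, let $\operatorname{reg}(X)=\mathbb E[f(Z)-f(X)]$. For a pseudometric $\rho$, let $\bar\rho(p)=\sum_{x,x'}p(x)p(x')\rho(x,x')$.

The first lemma says that near-optimal points are close to $Z$. Its perturbation argument is of the kind used to study multiple peaks (Chatterjee, 2014; Ding et al., 2015).

**Lemma 1.** *Let $g=h+h^\perp$ with independent centred Gaussian summands. Let $\rho$ be the metric of $h$, and let $w_h=\mathbb Eh(Z)$. Then $w_h\ge0$, and for every $X$:*

*(a) $\mathbb E\rho(Z,X)\le2\operatorname{reg}(X)/s+4s(w_h+e^{-L})$ whenever $0<s\le1/(4L)$.*

*(b) $w\le32L^2r+3e^{-L}$ and $\mathbb E\Delta(X)\le9L^2\operatorname{reg}(X)+2w+2e^{-L}$.*

*(c) $\bar\rho(p)^2\le4\pi^2w(w_h+e^{-L})$.*

*Proof.* By Jensen's inequality, $w_h\ge\mathbb E\max f-\mathbb E\max(f-h)\ge0$.

(a) Let $h'$ be a copy of $h$ independent of everything else, and let $\gamma=1-\sqrt{1-s^2}\le s^2$. Then $f-\gamma h+sh'$ has the law of $f$. Evaluate it at whichever of $Z,X$ has the larger value of $h'$, breaking ties by a fair coin. Comparing with $\mathbb E\max f$ gives

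$$0\ge-\tfrac12\operatorname{reg}(X)-\tfrac\gamma2\,\mathbb E[h(Z)+h(X)]+\tfrac s{\sqrt{2\pi}}\,\mathbb E\rho(Z,X).$$

By (5), $\mathbb E[h(Z)+h(X)]\le2w_h+L\,\mathbb E\rho(Z,X)+e^{-L}$. The claim follows because $\sqrt{2/\pi}-sL\ge1/2$.

(b) Let $x$ minimise $\Delta$. By (5), $w\le L\,\mathbb Ed(Z,x)+e^{-L}$. Apply (a) with $h=g$ and $s=1/(8L)$. For the second claim,

$$\mathbb E\Delta(X)=\operatorname{reg}(X)+\mathbb Eg(X)\le\operatorname{reg}(X)+w+L\,\mathbb Ed(Z,X)+e^{-L},$$

and we apply (a) with $s=1/(4L)$.

(c) Let $g_t=g\cos t+g'\sin t$, where $g'$ is an independent copy with the same decomposition. Let $Z_t$ maximise $m+g_t$. Since $\mathbb E[g_t|g_{t'}]=g_{t'}\cos(t-t')$, the point $Z_{t'}$ has regret $(1-\cos(t-t'))w$ for $m+g_t$.

Divide $[0,\pi/2]$ into $J$ equal parts and apply (a) to each. The points $Z_0$ and $Z_{\pi/2}$ are independent, so the triangle inequality gives

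$$\bar\rho(p)\le\frac{\pi^2w}{4Js}+4Js(w_h+e^{-L}).$$

The product $Js$ can be any positive number. Optimising over it proves (c). □

For a design or a fixed list of functionals $U$, let $\rho_U(x,x')^2$ be the reduction in $\operatorname{Var}(f(x)-f(x'))$ caused by observing $U$. Then $\rho_U\le d$ is the metric of the change $h$ in the posterior mean. The updated value $w'$ satisfies

$$\mathbb Ew'=w-w_h.\tag{6}$$

In particular, $w$ is a supermartingale under any sampling rule.

The next lemma extracts a useful non-adaptive design from a successful policy. It resamples what the policy has seen, in the spirit of O'Donnell et al. (2005).

**Lemma 2.** *Suppose $w\ge\epsilon$. Let a policy make a fixed number of evaluations, with counts $W(x)$, and then output $X$ with $\operatorname{reg}(X)\le w/L^3$. Then $\mathbb E\bar\rho_W(p)\ge w/L^4$.*

*Proof.* Condition on the history, including the policy's randomness. Then $f=m'+\xi$, where $m'$ is the posterior mean and $\xi\sim\mathcal N(0,K')$. Let $K$ be the prior covariance. Draw $h\sim\mathcal N(0,K-K')$, conditionally independent of $\xi$, and put $\tilde f=m+h+\xi$.

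Given any history, $\tilde f\sim\mathcal N(m,K)$. Its maximiser $\tilde Z$ therefore has law $p$ and is independent of the history. Since $\mathbb Em'=m$, we have $\mathbb Ef(\tilde Z)=\mathbb E\max f-\mathbb Eh(\tilde Z)$. Apply (5) conditionally to $h$, comparing $\tilde Z$ with an independent draw from $p$. This gives

$$\operatorname{reg}(\tilde Z)\le L\,\mathbb E\bar\rho_W(p)+e^{-L}.$$

As $X$ is independent of $\tilde f$, (5) also gives $w\le L\,\mathbb Ed(\tilde Z,X)+e^{-L}$. Bound $\mathbb Ed(Z,X)$ and $\mathbb Ed(Z,\tilde Z)$ by Lemma 1(a) with $s=1/(16L)$. We obtain

$$w\le64L^2\big(\operatorname{reg}(X)+\operatorname{reg}(\tilde Z)\big)+3e^{-L}.$$

The two displays imply the claim. □

### A.3 The Audit

After step 1 of the audit, $\epsilon\le c\le8L$. Every active model satisfies

$$\Delta_i(x)+\Delta_i(x')\ge\mathbb E_i|f(x)-f(x')|\ge\sqrt{2/\pi}\,d_i(x,x'),$$

so $\operatorname{Var}_iv_{xx'}\le2$. While $j$ is active, a probe has expected regret at most $1/\epsilon+16L\le17L/\epsilon$.

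**Lemma 3.** *When an audit ends, let $u=c(x_0)=\min c$. For all active $i,l$:*

*(a) $w_i\le33L^2u$ and $\langle p_i,c\rangle\le68L^2u$.*

*(b) $\Delta_i\le c\le(1+1/L)(\epsilon+\Delta_i)$.*

*(c) $|\bar\rho(p_i)-\bar\rho(p_l)|\le2L^{-17}u$ for every pseudometric $\rho\le d_i$.*

*Proof.* (a) The bound on $w_i$ follows from Lemma 1(b), since $r_i\le u$. For every active $l$,

$$\Delta_l(x)=\Delta_l(x_0)+m_l(x_0)-m_l(x).\tag{7}$$

Agreement of the means gives $c(x)\le u+\Delta_i(x)+\eta(u+c(x))$. Hence $c\le2(u+\Delta_i)$, and we average over $p_i$.

(b) We use two standard facts. The Sudakov–Fernique inequality states that, of two Gaussian vectors with equal means, the one whose increments all have larger variance has the larger expected maximum (Adler and Taylor, 2007, Theorem 2.2.3). Kantorovich duality (Villani, 2009, Theorem 5.10) gives

$$\max_{X\sim p}\mathbb Eg(X)=\inf_{z\in\mathbb R^{\mathcal X}}\big\{\mathbb E\max(g+z)-\langle p,z\rangle\big\},$$

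where the maximum is over all couplings of $X$ with $g$. Together they show that the left side increases with the metric of $g$.

Let $g_i=f-m_i$ under model $i$, and let the $\xi_x$ be independent standard normals. By agreement of the variances, the metric of $g_i(x)+2\eta c(x)\xi_x$ dominates $d_l$. There is therefore a coupling with $X\sim p_l$ such that

$$\mathbb Eg_i(X)\ge w_l-2\eta\,\mathbb E[c(X)\xi_X]\ge w_l-2\eta\big(L\langle p_l,c\rangle+e^{-L}\big).$$

The last step truncates the $\xi_x$ at $L$, as in (5). Using agreement of the means and part (a),

$$\Delta_i(x_0)\ge\mathbb E_i[f(X)-f(x_0)]\ge\Delta_l(x_0)-\eta L^4u.\tag{8}$$

With (7), this gives $\Delta_l\le\Delta_i+2\eta L^4c$. Maximising over $l$ proves (b).

(c) Combining (8) with its counterpart for $i$ and $l$ exchanged shows that $\operatorname{reg}_i(X)\le2\eta L^4u$. Lemma 1(a) with $s=L^{-20}$ then gives $\mathbb Ed_i(Z,X)\le L^{-17}u$. Take two independent copies of this coupling and use the triangle inequality. □

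We now limit how long wrong models can disagree with the truth. Let $\ell_{i,t}$ be the distance in (4) between the predictions of $i$ and $j$ for the functional observed at time $t$. Let $H_i=\sum_t\ell_{i,t}$ be the total so far.

Say that the run *fails* at the first execution of audit step 1 after which one of the following holds:

- $j$ is inactive;
- an active model has $H_i>2L$;
- a source observation or recorded observation exceeds $e^{2L}$ in absolute value.

Under the true model, $\mathcal L_i/\mathcal L_j$ and $e^{H_i}\sqrt{\mathcal L_i/\mathcal L_j}$ are nonnegative supermartingales starting at one, as in the usual analysis of maximum likelihood (Zhang, 2006). Each ever exceeds $e^L$ with probability at most $e^{-L}$. If none does, then $j$ passes every likelihood test and each surviving model has $H_i\le3L/2$.

Doob's inequality for $e^{\pm2m_j(x)}$ shows that $\|m_j\|_\infty$ ever exceeds $3L$ with probability at most $2ne^{-2L}$. Chebyshev's inequality handles the size of the observations. Thus failure has probability at most $e^{-L/2}$, and by Cauchy–Schwarz the expected regret after failure is at most one.

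In the analysis we let the last probe or round finish, which can only increase regret. A round has $\sum_x\bar\omega(x)\le B/u<T$, so at most $6T$ observations are recorded.

The next lemma uses the eluder counting argument of Russo and Van Roy (2013).

**Lemma 4.** *Fix a hypothesis and an execution of audit step 1 by which the run has not failed. Consider any set of earlier times $t$. For each, let $i_t$ be a model of this hypothesis, active at time $t$, with $\sum_{s<t}\ell_{i_t,s}\le3L$. Then $\sum_t\ell_{i_t,t}\le L^8$.*

*Proof.* Let $F_t(\theta)\in\mathbb R^2$ be the predictive mean and variance at time $t$ under parameter $\theta$, minus those under $j$. These are given by Gaussian conditioning with a data covariance $S_0+\theta S_1$, where $S_0\succeq e^{-L}I$ and $S_1\succeq0$.

For complex $\theta$ with nonnegative real part, the inverse of this matrix has norm at most $e^L$. Hence $F_t$ is analytic and bounded by $e^{CL}$ on the disc $|\theta-3/2|\le1$. Truncating its Taylor series at a degree $D=O(L)$ gives

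$$|F_t(\theta)-A_t\psi(\theta)|\le e^{-2L}\quad\text{on }[1,2].$$

Here $\psi(\theta)=((\theta-3/2)^q)_{0\le q\le D}$, so $|\psi|^2\le2$, and $\|A_t\|\le e^{CL}$.

Let $\theta_t$ be the parameter of $i_t$, and fix $z\in[e^{-L/2},1]$. Process in order the times with $|F_t(\theta_t)|\ge z$. Place each in the first bucket whose current members $s$ satisfy $\sum_s|F_s(\theta_t)|^2\le z^2/8$. By (4), a bucket that refuses $t$ contributes at least $L^{-3}z^2/8$ to $\sum_{s<t}\ell_{i_t,s}$. At most $CL^4/z^2$ buckets are therefore used.

Associate the matrix $V=e^{-2L}I+\sum_sA_s^{\rm T}A_s$ with each bucket. Just before $t$ is added,

$$\psi(\theta_t)^{\rm T}V\psi(\theta_t)\le z^2/2\le|A_t\psi(\theta_t)|^2,$$

so adding $t$ at least doubles $\det V$. The determinant can grow by a factor of at most $e^{CL^2}$, so each bucket has at most $CL^2$ members.

Thus at most $CL^6/z^2$ times have $|F_t(\theta_t)|\ge z$. Use the upper bound in (4) and sum over the at most $L$ dyadic values of $z$. The remaining times contribute at most $24Te^{-L}\le1$. □

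At each audit probe, some active model differs from $j$ by at least $\eta/2$ in mean or $\eta^2/2$ in variance. By (4) it has $\ell_{i,t}\ge L^{-172}$. Lemma 4 then allows at most $ML^{180}+1$ audit probes before failure. Since $M/\epsilon=\sqrt{MT}$,

$$\mathbb E[\text{regret incurred in audits or after failure}]\le L^C\sqrt{MT}.\tag{9}$$

### A.4 Theorem 1

Stop the sums $S_b$ at failure. By Lemma 3(b), the expected regret not covered by (9) is at most $\mathbb E\sum_{b'}S_{b'}$.

Considering the last time that $b'$ was selected gives $S_{b'}\le q_{b'}S_b/q_b+8L$. Hence $\sum_{b'}S_{b'}\le S_b/q_b+8LQ$.

Draw the noise for each policy in advance. The evaluations of $\pi_b$ then form an initial segment of a complete run of $\pi_b$, so their expected regret is at most $R_T(\pi_b;P)$. The upper bound in Lemma 3(b) gives

$$\mathbb ES_b\le(1+1/L)\big(\epsilon T+R_T(\pi_b;P)\big).$$

Since $\epsilon T=\sqrt{MT}$, the theorem follows. □

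### A.5 Theorem 2

Whenever Pool-GP reaches step 3 before failure, $u>B/T\ge4\epsilon$. Lemma 3 then gives

$$c\le4\Delta_j,\qquad\epsilon\le u/4\le r_j\le w_j\le33L^2u.\tag{10}$$

The normalising constant of $\nu$ is $2\langle p,c\rangle\in[2u,136L^2u]$. Let $\rho_U$ refer to model $j$. Then $G_j(U)$ is the second moment under $\nu$ of $\rho_U(x,x')/(c(x)+c(x'))$, and this ratio is at most $\sqrt2$. Therefore

$$\Big(\frac{\bar\rho_U(p)}{136L^2u}\Big)^2\le G_j(U)\le\frac{\bar\rho_U(p)}{\sqrt2\,u}.\tag{11}$$

Fix a Bayes-optimal policy for the true prior. Let $R$ be the current posterior expectation of the regret that it would incur if run afresh on the same $(\mathbf y_S,f)$. Then $R$ is a nonnegative martingale with mean $R_T^*(P)$.

**Lemma 5.** *If $R\le B/L^4$ at step 3, before failure, then model $j$ has a design meeting the requirements of that step.*

*Proof.* We have $R\ge r_j$, so (10) and $u>B/T$ give $1\le L^3R/w_j\le T$. Under the current posterior, run the optimal policy for $T'=\lceil L^3R/w_j\rceil$ steps. Let $W$ be its evaluation counts and let $X$ be one of these evaluations, chosen uniformly. Then $\operatorname{reg}(X)\le w_j/L^3$.

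Take $\omega=\mathbb EW$. By (10) and Lemma 1(b),

$$\langle\omega,c\rangle=T'\,\mathbb Ec(X)\le12T'w_j\le24L^3R\le B.$$

Lemmas 2 and 3(c) give $\mathbb E\bar\rho_W(p)\ge u/(5L^4)$. By concavity and (11), $G_j(\omega)\ge\mathbb EG_j(W)\ge L^{-14}$. □

The next lemma is the central step. Each design is run at only a fraction $1/k$ of its strength. Even so, a round either makes real progress or gathers evidence against a substantial fraction of the $k$ models.

**Lemma 6.** *Consider a round that starts before failure, and condition on the past. Let primes denote values at the end of the round. Then at least one of the following holds:*

$$\text{(a)}\ \ \mathbb Ew_j'\le(1-L^{-37})w_j,\qquad\qquad\text{(b)}\ \ \frac1k\sum_i\mathbb E\min\{1,H_i'-H_i\}\ge L^{-33}.$$

*The sum is over the $k$ models selected in step 3.*

*Proof.* Let $U_t$ be the list of the first $t$ functionals of the round, and let $U=U_{2N+1}$. They are drawn independently of $f$ and of the noise.

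Suppose that $\mathbb EG_j(U)\ge L^{-16}$. Then (11) and Lemma 3(c) give $\mathbb E\bar\rho_U(p_j)\ge L^{-16}u$. By Lemma 1(c), (6) and Jensen's inequality,

$$L^{-32}u^2\le4\pi^2w_j\big(w_j-\mathbb Ew_j'+e^{-L}\big).$$

With (10), this proves (a). From now on suppose that $\mathbb EG_j(U)<L^{-16}$.

*Step 1: the selected models must disagree with the truth.* Define

$$\beta_i(v,x;U_t)=\frac{\operatorname{Cov}_i(v,f(x)|U_t)}{1+\operatorname{Var}_i(v|U_t)},\qquad\chi_i(v;U_t)=\min\Big\{1,\sum_x\omega_i(x)(\beta_i-\beta_j)^2\Big\},$$

$$D_{i,t}=\mathbb E_\nu\big|\operatorname{Var}_i(v|U_t)-\operatorname{Var}_j(v|U_t)\big|,\qquad\Lambda_{i,t}=\mathbb E_\nu\sum_x\omega_i(x)\operatorname{Cov}_j(v,f(x)|U_t)^2.$$

Observing both $U_t$ and $\omega_i$ reduces variance at least as much as $\omega_i$ alone. By (3), the further reduction from $\omega_i$ after $U_t$, under model $i$, is at most

$$\min\Big\{2,\;9\sum_x\omega_i(x)\beta_i^2\Big\}\le18\chi_i+18\sum_x\omega_i(x)\operatorname{Cov}_j(v,f(x)|U_t)^2.$$

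The audit ensures that $G_i(U_t)\le\eta^2+G_j(U_t)+D_{i,t}$. Hence

$$L^{-14}\le G_i(\omega_i)\le\eta^2+G_j(U_t)+D_{i,t}+18\,\mathbb E_\nu\chi_i(v;U_t)+18\Lambda_{i,t}.\tag{12}$$

Because the round samples from the average design, (2) gives

$$\mathbb EG_j(U_{t+1})-\mathbb EG_j(U_t)\ge\frac1{N(L+1)}\cdot\frac1k\sum_i\mathbb E\Lambda_{i,t}.$$

Write $\operatorname{avg}$ for the average over the selected $i$ and over $N\le t<2N$. Telescoping shows that $\operatorname{avg}\mathbb E\Lambda_{i,t}\le(L+1)L^{-16}$. Put $\bar\chi_{i,t}=\mathbb E\,\mathbb E_\nu\chi_i(v;U_t)$. Then (12) yields

$$\operatorname{avg}\big(\mathbb ED_{i,t}+18\bar\chi_{i,t}\big)\ge L^{-14}/2.\tag{13}$$

*Step 2: the disagreement is visible.* Let $\lambda_{i,t}$ be the conditional expectation of the next increment of $H_i$, given the first $t$ steps and their observations. Let $\delta_t=m_i-m_j$ at that time. A step is a probe with probability between $k/N$ and $2k/N$. By (4),

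$$N\lambda_{i,t}\ge L^{-3}\Big(\frac{D_{i,t}^2}4+\frac1k\sum_x\omega_i(x)\min\{1,\delta_t(x)^2\}\Big).\tag{14}$$

In particular,

$$\mathbb E\min\{1,N\lambda_{i,t}\}\gtrsim L^{-3}(\mathbb ED_{i,t})^2.\tag{15}$$

We next show that the accumulated probes compensate for the factor $1/k$ in (14). Fix $N\le t<2N$ and condition on $U_{t+1}$. Then $\delta_{t+1}(x)$ is an affine function of the observations.

Suppose that step $s$ probed $v_s$, and let $U^{-s}$ be $U_{t+1}$ without that step. Applying (2) to this observation last shows that its coefficient is $(\beta_i-\beta_j)(v_s,x;U^{-s})$. Let $\sigma(x)^2$ be the sum of the squares of these coefficients over all probes.

The noises are independent, so $\delta_{t+1}(x)$ is Gaussian with variance at least $\sigma(x)^2$. The event $|\delta_{t+1}(x)|\ge\sigma(x)/2$ therefore has probability at least $1/2$. Moreover $\sigma(x)^2\le4L$. Indeed, the squared coefficients of a model's posterior mean sum to at most the variance of that mean under the same model, which is at most $L$. On the event above, $\min\{1,\delta_{t+1}(x)^2\}\ge\sigma(x)^2/(4L)$.

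If $0\le Y\le y_0$ and $\mathbb EY\ge y_0/2$, then $\mathbb E\min\{1,Y\}\ge\frac12\min\{1,y_0\}$. Applying this to the resulting lower bound in (14) gives

$$\mathbb E\big[\min\{1,N\lambda_{i,t+1}\}\,\big|\,U_{t+1}\big]\gtrsim L^{-4}\min\Big\{1,\frac1k\sum_x\omega_i(x)\sigma(x)^2\Big\}\ge L^{-4}\min\{1,\Xi\},$$

where $\Xi=k^{-1}\sum_{\text{probes }s}\chi_i(v_s;U^{-s})$.

Each $U^{-s}$ has the law of $U_t$ and is independent of step $s$. Since $t\ge N$, we get $\mathbb E\Xi\ge\bar\chi_{i,t}$. The number of probes is binomial with mean at most $4k$, so $\mathbb E\Xi^2\le20$. Now use $\min\{1,\Xi\}\ge z\Xi-z^2\Xi^2/4$ with $z=\bar\chi_{i,t}/10$. We obtain

$$\mathbb E\min\{1,N\lambda_{i,t+1}\}\gtrsim L^{-4}\bar\chi_{i,t}^2.\tag{16}$$

*Step 3: summation.* We have

$$\min\Big\{1,\sum_{t=0}^{2N}\lambda_{i,t}\Big\}\ge\frac1{2N+1}\sum_{t=0}^{2N}\min\{1,N\lambda_{i,t}\}.$$

By (13), (15), (16) and Jensen's inequality, the expectation of the left side, averaged over $i$, is $\gtrsim L^{-32}$.

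Finally, stop when the increase in $H_i$ first reaches one. Each increment is at most one, so the stopped increase is at most $2\min\{1,H_i'-H_i\}$. It has the same mean as the stopped sum of the $\lambda_{i,t}$. Adding the probability of stopping gives

$$\mathbb E\min\Big\{1,\sum_t\lambda_{i,t}\Big\}\le3\,\mathbb E\min\{1,H_i'-H_i\}.$$

This proves (b). □

**Completing the proof.** Call the value of $B$ in step 2 the *level*. Levels never decrease. A budget is doubled only when $B<Tu\le8LT$, so there are at most $L$ levels. During level $B$, the set $\mathcal C$ of active hypotheses with budget $B$ can only shrink.

For a hypothesis $a$, let $V_a$ be the sum of $\min\{1,H_i'-H_i\}$ over the rounds in which it took part, where $i$ is its selected model in that round. Apply Lemma 4 to the steps of each such round up to the time when the increase reaches one. This shows that $V_a\le L^8$ at the start of every round before failure.

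During one level, consider

$$\Psi=\log(1+w_j/\epsilon)+\log\Big(1+\sum_{a\in\mathcal C}(L^8+1-V_a)_+\Big)\in[0,L].$$

The first term is a supermartingale by (6), and the second never increases. By Lemma 6 and $w_j\ge\epsilon$, each round lowers $\Psi$ by at least $L^{-42}$ in conditional expectation. Given that a level is reached, it therefore contains at most $L^{43}$ rounds in expectation before failure.

A round has expected regret at most $3(B+34Lk/\epsilon)\le L^2B$. Committing to $x_0$ in step 2 costs at most $Tu\le B$. Apart from audits, level $B$ thus costs at most $2L^{45}B$ times the probability of reaching it before failure.

A level $B>4\sqrt{MT}$ is reached before failure only if the true hypothesis doubled its budget at level $B/2$. By Lemma 5, this requires $R>B/(2L^4)$ at some time. The maximal inequality for nonnegative martingales bounds the probability by $2L^4R_T^*(P)/B$. Summing over levels and adding (9),

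$$R_T(\text{Pool-GP};P)\le4L^{50}R_T^*(P)+L^C\sqrt{MT}.\qquad\square$$

### A.6 Theorem 3

(a) Let $\mathcal X=\{1,\dots,M\}$ and $z=\frac12\sqrt{M/T}$. Under hypothesis $a$, let $f=z\mathbf 1_{\{a\}}$ with zero variance. These are $M$ lags of one known function, and each has $R_T^*=0$.

Let $T_a$ count the evaluations of $a$, and let $\mathbb E_0$ refer to $f=0$. Pinsker's inequality gives $\mathbb E_aT_a\le\mathbb E_0T_a+\frac12Tz\sqrt{\mathbb E_0T_a}$. The average over $a$ is at most $T/M+T/4\le3T/4$. The average regret is therefore at least $zT/4=\sqrt{MT}/8$.

(b) Let $\mathcal X=\{0,\dots,K\}$ with $K=\lceil T^{3/4}\rceil$. Under $P_1$, let $f=\frac12\mathbf 1_{\{0\}}$. Under $P_2$, add a peak of height one at a uniformly chosen nonzero point. Evaluating every point $O(\log T)$ times and then committing shows that $R_T^*(P_2)=O(K\log T)$.

Suppose $R_T(\pi;P_1)\le K/32$. Then under $P_1$ the expected number of evaluations away from $0$ is at most $K/16$. By convexity, the Kullback–Leibler divergence between the laws of the history under $P_1$ and $P_2$ is at most $1/32$, so their total variation distance is at most $1/8$. Under $P_2$, the point $0$ is thus evaluated at least $T-K/16-T/8\ge T/2$ times in expectation. Hence $R_T(\pi;P_2)\ge T/4$. □
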